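\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\tR}{\tilde R}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\ind}{\mathbf 1}

\title{A phase transition for the irreversible investment exercise boundary\\ under anticipated Brownian costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\footnotesize{\bf Abstract.}
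This paper studies a finite horizon irreversible investment problem with Cobb-Douglas production, constant capacity coefficients, a smooth scrap value, and wage and interest rate curves that are known in advance. Uncertainty is commonly expected to keep the investment boundary strictly below the myopic capacity, at which marginal profit equals the user cost of capital. We show that this property undergoes a phase transition when the logarithm of the myopic capacity is a Brownian sample path. Let $\la$ be the volatility of capacity divided by that of the path. There is a universal constant $\la_c$, with $8/27\le\la_c^2\le 32/27$, such that the following holds. If $\la\ge\la_c$, then almost surely the boundary never meets the myopic capacity before the terminal time, and it is locally H\"older continuous of every order below $1$. If $\la<\la_c$, the two curves meet with positive probability. The contact times then form a set of Hausdorff dimension $1-\ga(\la)$, where $\ga$ is a convex small deviation exponent, and at none of them is the boundary H\"older continuous of order above $1/2$. For small $\la$ the firm invests at such times with positive probability, whereas for $\la$ close to $\la_c$ it almost surely does not. For arbitrary continuous cost curves we prove a criterion for strict separation with the sharp constant $3\sqrt3/2$.

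}

\section{Introduction}
This paper is about the position and the regularity of the investment exercise boundary $\hat y(t)$ in a capacity expansion problem whose cost curves are known in advance but are as rough as a Brownian path. Both undergo a phase transition. It takes place at a universal value of the ratio between the volatility that the firm cannot foresee and the volatility that it can.

An optimally managed firm invests just enough to keep its capacity above $\hat y(t)$. This curve is the free boundary of an optimal stopping problem (cf.\ \cite{BK}, \cite{CH}). It may also be obtained, as a {\em base capacity}, from the Bank and El Karoui Representation Theorem (cf.\ \cite{BEK}, \cite{RS}, \cite{CF}). Chiarolla \cite{C} brings the two descriptions together in a model with a scrap value, in which the wage $w(t)$ and the interest rate $r(t)$ are merely continuous. She identifies the two curves for deterministic coefficients under additional conditions, and does not address the regularity of $\hat y$. We ask what $\hat y$ looks like for a typical continuous cost curve, typical being understood in the sense of Wiener measure.

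The natural term of comparison is the {\em myopic capacity} $\bar y(t)$, at which marginal profit equals Jorgenson's user cost of capital \cite{J}. One always has $\hat y\le\bar y$. Without uncertainty, and apart from an initial lump, the firm invests only at the myopic level (Arrow \cite{A}; see also \cite{RS}). With Brownian shocks and constant coefficients it invests only strictly below that level (cf.\ \cite{Be}, \cite{DP}), and the gap expresses the option value of waiting. The gap also underlies the regularity theory of the boundary, since it says that the running reward of the stopping problem does not vanish there. That is a hypothesis in the results on the parabolic obstacle problem with rough data in \cite{BDM}, \cite{LM}, and in the differentiability theorem of \cite{DL}. The Lipschitz estimates of \cite{DS} and the smoothness results of \cite{JKPR} concern data that are at least differentiable in time. As far as we know, no earlier work decides whether the gap can close when the costs are rough.

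We consider the Cobb-Douglas case of the model of \cite{C}, with constant depreciation, discount rate and volatility $\sigma>0$, and with a smooth scrap value. We study the {\em contact set}
\[
\cA:=\{t\in[0,T):\hat y(t)=\bar y(t)\}.
\]
Two results hold for individual cost curves. First, $t\notin\cA$ whenever
\[
\limsup_{s\downarrow0}\frac{\log\bar y(t+s)-\log\bar y(t)}{\sqrt s}<\frac{3\sqrt3}{2}\,\sigma ,
\]
and the constant is sharp. Second, if the costs are H\"older continuous of order $\alpha<1/2$, then $\cA$ is exactly the singular set of the boundary. Off $\cA$ the boundary is locally H\"older continuous of order $\alpha+1/2$, and at the points of $\cA$ its order is at most $1/2$.

The main result, Theorem \ref{main}, concerns the case in which $\log\bar y$ is a sample path of a Brownian motion with drift and volatility $\kappa$. Set $\la=\sigma/\kappa$. There is a function $\ga(\la)$, independent of all the other data, such that $\sqrt\ga$ is convex, $\ga(0)=1/4$ and
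\[
\sqrt{27/32}\;\la\;\le\;\sqrt{\ga(\la)}\;\le\;\tfrac12+\sqrt{27/32}\;\la .
\]
Let $\la_c$ solve $\ga(\la_c)=1$. For $\la\ge\la_c$, the critical value included, $\cA$ is almost surely empty. For $\la<\la_c$ it is nonempty with a positive probability that tends to one as $T\to\infty$, and it then has Hausdorff dimension $1-\ga(\la)$. In economic terms, the option value of waiting can vanish if and only if the anticipated share $\kappa^2/(\sigma^2+\kappa^2)$ of the variance exceeds a universal threshold, which lies between $27/59$ and $27/35$. The threshold is the same if costs are announced only a fixed time ahead, however short. We also show that the optimal policy invests at contact times with positive probability if $\la\le1/5$, and almost surely does not if $\la$ is close to $\la_c$.

The proofs rest on the description of the base capacity as an extremum over stopping times \cite{BEK}. After linearization the gap becomes a Gittins-type ratio, which is convex in the pair formed by $\la$ and the cost curve. Gaussian inequalities then apply to it. The constant $3\sqrt3/2$ comes from the case $p=3$ of Davis' sharp moment inequality for stopped Brownian motion \cite{D1}. The value $\ga(0)=1/4$ is the persistence exponent of integrated Brownian motion \cite{Go}, \cite{Si}. The passage from an exponent to a set of exceptional times follows the pattern of the theory of Brownian slow points \cite{D2}, \cite{GP}, \cite{Pe}, where critical cases also need separate arguments \cite{BB}. The difficulty here is that contact is not a pointwise constraint on the path. It involves a value function that remembers the whole future. We control that function at contact times, and deduce that the contact set contains rescaled copies of a fixed random set. Other problems with a frozen or foreseen Brownian path are studied in \cite{MM} and \cite{BZ}. We do not find a formula for $\ga$ or the exact value of $\la_c$.

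The plan is the following. Section \ref{model} sets the model. Section \ref{index} reduces contact to the vanishing of an index and gives the sharp criterion. Section \ref{holder} treats H\"older continuous costs. Section \ref{brownian} introduces Brownian costs and the exponent $\ga$. Section \ref{regen} proves the regeneration property and settles the critical case. Section \ref{phase} contains the phase transition and its consequences for the optimal investment process. Appendix \ref{tools} states the known facts on Brownian motion that we use.

\section{The Model}\label{model}
The setting is that of \cite{C}, Section 4, with a constant conversion factor, which we normalize to one. Under a non-decreasing, left-continuous, adapted investment process $\nu$, capacity evolves as
\[
dC(t)=C(t)[-\mu_C\,dt+\sigma\,d\hat W(t)]+d\nu(t),\qquad C(0)=y>0,
\]
where $\hat W$ is a Brownian motion. The firm maximizes the expectation $\cJ_y(\nu)$ of
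\[
\int_0^Te^{-\mu_Ft}\tR(C(t),w(t),r(t))\,dt+e^{-\mu_FT}G(C(T))-\int_{[0,T)}e^{-\mu_Ft}\,d\nu(t).
\]
The next three assumptions hold throughout the paper.

\medskip
\noindent{\bf Assumption-[C]} $\sigma>0$ and $\mu_C,\mu_F\ge0$ are constants, and $\bar\mu:=\mu_C+\mu_F>0$.

\smallskip
\noindent{\bf Assumption-[R]} $\tR(C,w,r)=c_0\,w^{-c_1}r^{-c_2}C^{1-\theta}$ with $c_0,c_1,c_2>0$ and $0<\theta<1$. The curves $w$ and $r$ are deterministic, positive and continuous on $[0,T]$.

\smallskip
\noindent{\bf Assumption-[G]} $G\ge0$ is concave and non-decreasing, $G'(0)\le1$, $G'(\infty)=0$, and $x\mapsto G'(e^x)$ has bounded continuous derivatives of first and second order.

\medskip
Assumption-[R] gives the reduced production function of a Cobb-Douglas technology with unconstrained labour and operating capital (cf.\ \cite{C}, Remark 2.3). The user cost of capital is $\bar\mu$, so the myopic capacity $\bar y(t)=e^{a(t)}$ is defined by $\tR_C(\bar y(t),w(t),r(t))=\bar\mu$. Hence
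\[
\tR_C(e^x,w(t),r(t))=\bar\mu\,e^{-\theta(x-a(t))},
\]
and $a$ is an affine function of $\log w$ and $\log r$.

We recall the solution by optimal stopping (cf.\ \cite{BK}, \cite{CH}, and \cite{C}, Appendix A). Let $W$ be an auxiliary Brownian motion and put
\[
X_s:=x+ms+\sigma W_s,\quad m:=\tfrac12\sigma^2-\mu_C,\quad g(x):=\bar\mu(1-e^{-\theta x}),\quad H(x):=1-G'(e^x).
\]
From now on $E$ and $P$ refer to $W$ alone, and $\tau$ is a stopping time of $W$. The shadow value of installed capital is $v(t,e^x)=1-u(t,x)$, where $u(t,x):=\sup_{\tau\le T-t}J(t,x;\tau)$ and
\begin{equation}\label{J}
J(t,x;\tau):=E\Big\{\int_0^\tau e^{-\bar\mu s}g(X_s-a(t+s))\,ds+e^{-\bar\mu\tau}H(X_\tau)\ind_{\{\tau=T-t\}}\Big\}.
\end{equation}
The function $u$ is continuous, non-negative and non-decreasing in $x$. The exercise boundary $\hat y=e^b$ is defined by $\{x:u(t,x)=0\}=(-\infty,b(t)]$, $t<T$. The dynamic programming principle holds, and $\tau^*(t,x):=\inf\{s:X_s\le b(t+s)\}\wedge(T-t)$ is optimal (cf.\ \cite{PS}). With $C^o(t):=\exp(\sigma\hat W(t)-(\mu_C+\frac12\sigma^2)t)$, the optimal investment process is
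\begin{equation}\label{nu}
d\hat\nu=C^o\,d\overline\nu,\qquad \overline\nu(t)=\sup_{s<t}\Big[\frac{\hat y(s)}{C^o(s)}-y\Big]^+ .
\end{equation}

If $x>a(t)$, a small constant $\tau$ gives $J>0$. Thus $b\le a$, and
\[
\cA=\{t\in[0,T):u(t,a(t))=0\}
\]
is closed in $[0,T)$. On the boundary, marginal profit is $e^{\theta(a(t)-b(t))}$ times the user cost. So $\cA$ is the set of times at which the firm requires no markup in order to invest.

In what follows $C$ and $c$ denote positive constants that may change from line to line. We shall need estimates that are uniform over all stopping times.

\begin{lemma}\label{moments}
For $k>0$ there is $C$ such that, for every $\tau\le T$,
\begin{gather*}
E\int_0^\tau(\cosh kW_s-1)\,ds\le CE\tau^2,\qquad E(\cosh kW_\tau-1)\le CE\tau,\\
C^{-1}E\tau\le E\int_0^\tau e^{\pm kW_s}ds\le CE\tau .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\phi(x)=\cosh kx-1-k^2x^2/2\ge0$. Then $\phi''=k^2(\cosh kx-1)=k^2\phi+k^4x^2/2$. By It\^o's formula and the Burkholder-Davis-Gundy (BDG) inequality, $6E\int_0^\tau W_s^2ds=EW_\tau^4\le CE\tau^2$. Gronwall's lemma applied to $E\phi(W_{\tau\wedge s})$ gives $E\phi(W_\tau)\le CE\tau^2$. This is the first bound, because $E\phi(W_\tau)=\frac12E\int_0^\tau\phi''(W_s)ds$. It implies $E\int_0^\tau\cosh kW_s\,ds\le CE\tau$, and hence the other two upper bounds. The lower bound follows from the Cauchy-Schwarz inequality.
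\end{proof}

Fix $T_1<T$ and let $t\le T_1$. Since $P(\tau=T-t)\le E\tau/(T-T_1)$, the Lemma gives $J(t,x;\tau)\le(C-ce^{-\theta x})E\tau$. So $b$ is bounded on $[0,T_1]$. It also gives, for $x$ in a bounded set,
\begin{equation}\label{Jx}
cE\tau\le\partial_xJ(t,x;\tau)\le CE\tau .
\end{equation}

\section{Reducing contact to an index of the cost curve}\label{index}
For a function $f$ we write $f^t(s):=f(t+s)-f(t)$. In expressions such as $f+Ks$, the letter $s$ stands for the identity function. For $\la\ge0$, $h>0$ and $f\in C[0,h]$ with $f(0)=0$, define
\begin{equation}\label{D}
D^h_\la(f):=\sup_{\tau\le h,\ E\tau>0}\ \frac1{E\tau}\,E\int_0^\tau(\la W_s-f(s))\,ds .
\end{equation}
This is the gap $a-b$ for a linear running reward, written in the ratio form that is familiar from Gittins indices and from \cite{BEK}. Small constant times show that $D^h_\la(f)\ge0$. The index is non-decreasing in $h$, non-increasing in $f$, and $1$-Lipschitz in $f$ for the supremum norm. It is convex and positively homogeneous in $(\la,f)$. Since (\ref{D}) is even in $\la$, the index is non-decreasing in $\la\ge0$. Finally,
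\begin{equation}\label{scaling}
D^h_\la(f)=\sqrt h\;D^1_\la\big(f(h\,\cdot)/\sqrt h\big).
\end{equation}

\begin{lemma}\label{compare}
Let $0\le t<t+h\le T$.

{\rm(i)} Suppose that $t\in\cA$, $f\in C[0,h]$, $f(0)=0$ and $f\ge a^t$. Then $D^h_\sigma(f+K(s+f^2))=0$, where $K$ depends only on the constants of the model and on a bound for $|f|$.

{\rm(ii)} There is $K_h$, independent of $t$, $T$ and $a$, such that $D^h_\sigma(a^t-K_hs)=0$ implies $t\in\cA$.
\end{lemma}
\begin{proof}
(i) As $g$ is increasing and $H\ge0$, every $\tau\le h$ satisfies
\[
0\ge J(t,a(t);\tau)\ge E\int_0^\tau e^{-\bar\mu s}g(ms+\sigma W_s-f(s))\,ds .
\]
By Taylor's formula the integrand is at least
\[
\bar\mu\theta(\sigma W_s-f(s))-C(s+f(s)^2)-C(\cosh2\sigma W_s-1).
\]
Now use Lemma \ref{moments} and $E\tau^2=2E\int_0^\tau s\,ds$.

(ii) Let $\tau\le T-t$ and $\tau_0=\tau\wedge h$. Discounting amounts to stopping at an independent exponential time. The hypothesis, applied for each value of that time, therefore gives
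\[
E\int_0^{\tau_0}e^{-\bar\mu s}(\sigma W_s-a^t(s)+K_hs)\,ds\le0 .
\]
Since $g\le\bar\mu$ and $H\le1$, the reward collected from time $h$ on is at most $\ind_{\{\tau_0=h\}}\le\tau_0^2/h^2$. Using $g(x)\le\bar\mu\theta x$ we get, for $K_h\ge m$,
\[
J(t,a(t);\tau)\le\big[h^{-2}-\tfrac12\bar\mu\theta e^{-\bar\mu h}(K_h-m)\big]E\tau_0^2 .
\]
This is non-positive if $K_h$ is large.
\end{proof}

Set $c_*:=3\sqrt3/2$. Since $3E\int_0^\tau W_s\,ds=EW_\tau^3$, part (i) of the next Lemma is the inequality $EW_\tau^3\le3\sqrt3\,E\tau^{3/2}$ of Davis \cite{D1}. We include its short proof. Part (ii) describes nearly extremal stopping times.

\begin{lemma}\label{davis}
Fix $h>0$.

{\rm(i)} $D^h_1(c_*\sqrt s)=0$.

{\rm(ii)} Let $\tau_\ve:=\inf\{s\ge\ve^2:W_s\le\sqrt{3s}\}\wedge h$ and $L:=\log\ve^{-2}$. There is $k>0$ such that, as $\ve\downarrow0$,
\begin{gather*}
E\int_0^{\tau_\ve}\sqrt s\,ds\sim k\ve^3L,\qquad E\int_0^{\tau_\ve}W_s\,ds\sim c_*k\ve^3L,\qquad E\int_0^{\tau_\ve}(\ve+s^{3/4})\,ds=O(\ve^3),\\
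\int_0^h\big(E(\tau_\ve-s)^+\big)^2ds\le(4+o(1))\,k^2\ve^6L .
\end{gather*}
\end{lemma}
\begin{proof}
(i) Let $U(s,x)=\frac16((x-\sqrt{3s})^+)^2(x+2\sqrt{3s})\ge0$. For $x>\sqrt{3s}$ it equals $\frac16(x^3-9sx)+\sqrt3s^{3/2}$, so there $U_s+\frac12U_{xx}=c_*\sqrt s-x$. For $x<\sqrt{3s}$ we have $U_s+\frac12U_{xx}=0\le c_*\sqrt s-x$. The function $U$ is $C^1$ and $U_{xx}$ is locally bounded. It\^o's formula gives $0\le EU(\tau,W_\tau)\le E\int_0^\tau(c_*\sqrt s-W_s)\,ds$.

(ii) On $(\sqrt3,\infty)$ the ground state in (\ref{breiman}) is proportional to $z^3-3z$, with eigenvalue $3/2$. If $\varphi$ is the standard normal density, then
\[
\int_{\sqrt3}^\infty(z^3-3z)\varphi(z)\,dz=2\varphi(\sqrt3),\qquad\int_{\sqrt3}^\infty z(z^3-3z)\varphi(z)\,dz=3\sqrt3\,\varphi(\sqrt3).
\]
Hence, for $s<h$, we have $P(\tau_\ve>s)=q_0(s/\ve^2)$ and $E\{W_s\ind_{\{\tau_\ve>s\}}\}=\sqrt s\,q_1(s/\ve^2)$. Here $q_0$ and $q_1$ are bounded, and $q_0(s)\sim ks^{-3/2}$, $q_1(s)\sim c_*ks^{-3/2}$ as $s\to\infty$. All four claims follow by integration.
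\end{proof}

We obtain a criterion that is valid for any continuous cost curves.

\begin{theorem}\label{sharp}
Let $t<T$. If $\limsup_{s\downarrow0}a^t(s)/\sqrt s<c_*\sigma$, then $\hat y(t)<\bar y(t)$. The constant is sharp: if $a^t(s)\ge c_*\sigma\sqrt s+K_hs$ on $[0,h]$ for some $h\in(0,T-t]$, then $\hat y(t)=\bar y(t)$.
\end{theorem}
\begin{proof}
Suppose that $t\in\cA$ and that $a^t(s)\le c\sqrt s$ on some $[0,h]$, with $0<c<c_*\sigma$. Lemma \ref{compare}(i) gives $D^h_\sigma(c\sqrt s+Ks)=0$ for some $K$. Testing with $\tau_\ve$ for small $\ve$ contradicts this. The second claim follows from Lemmas \ref{davis}(i) and \ref{compare}(ii).
\end{proof}

\section{The case of H\"older continuous costs}\label{holder}
In this Section we add the following

\medskip
\noindent{\bf Assumption-[H]} $a$ is H\"older continuous of order $\alpha\in(0,1/2)$ on $[0,T]$.

\medskip
\noindent We extend $a$ to negative times by a constant, so that $t=0$ needs no special care. Constants may depend on $T_1<T$ and on a bounded range for $x$.

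\begin{lemma}\label{shift}
Under Assumption-{\rm[H]}, let $t,t'\le T_1$, $h=|t-t'|$ and $\tau\le T-t$. There is $\tau'\le T-t'$ such that $E\tau'\ge cE\tau$ and
\[
J(t',x;\tau')\ge J(t,x;\tau)-CE\min(h^\alpha\tau,\,h\tau^\alpha).
\]
\end{lemma}
\begin{proof}
Put $\ell=T-\max(t,t')$, $\tau_0=\tau\wedge\ell$ and $\psi(s)=\min(h^\alpha s,hs^\alpha)$. Note that $hs\le C\psi(s)$ and $\psi(s)\le Ch$. Let $\tau'=\tau$ on $\{\tau<\ell\}$ and $\tau'=T-t'$ otherwise. Then $\tau'\ge\tau_0\ge c\tau$.

Consider first the rewards collected from time $\ell$ on, on the event $\{\tau\ge\ell\}$. We condition at time $\ell$ and apply It\^o's formula to $H\ge0$. For $\tau$ the conditional mean is at most $e^{-\bar\mu\ell}H(X_\ell)+Ch$. For $\tau'$ it is at least $e^{-\bar\mu\ell}H(X_\ell)-Ch(1+e^{-\theta X_\ell})$. By Lemma \ref{moments} the expected loss is at most
\[
Ch\big[P(\tau_0=\ell)+E(\cosh\sigma W_{\tau_0}-1)\big]\le ChE\tau .
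\]

The expected rewards before time $\tau_0$ differ by $\bar\mu E\int_0^{\tau_0}Z_s\,dF(s)$, where
\[
Z_s=e^{-\bar\mu s-\theta X_s},\qquad F(s)=\int_0^s\big(e^{\theta a(t+s')}-e^{\theta a(t'+s')}\big)ds'=\int_{t'}^{t}\big(e^{\theta a(s'+s)}-e^{\theta a(s')}\big)ds' .
\]
The two expressions show that $|F|\le C\psi$. As $Z$ is a geometric Brownian motion, integration by parts bounds the difference by
\[
CE\{Z_{\tau_0}\psi(\tau_0)\}+ChE\int_0^{\tau_0}Z_s\,ds .
\]
Since $Z_{\tau_0}\le C+C(\cosh\sigma W_{\tau_0}-1)$, Lemma \ref{moments} bounds this by $CE\psi(\tau)+ChE\tau\le CE\psi(\tau)$.
\end{proof}

The next Theorem shows that uncertainty improves the regularity of the cost curve by half a derivative, except on $\cA$. A gain of this kind at nondegenerate points is in the spirit of \cite{BDM}, \cite{LM}; we give a direct proof.

\begin{theorem}\label{regularity}
Under Assumption-{\rm[H]},

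{\rm(i)} $b$ is locally H\"older continuous of order $\alpha$ on $[0,T)$;

{\rm(ii)} $b$ is locally H\"older continuous of order $\alpha+1/2$ on $[0,T)\setminus\cA$;

{\rm(iii)} $\limsup_{s\downarrow0}\,(b(t+s)-b(t))/\sqrt s>0$ for every $t\in\cA$.
\end{theorem}
\begin{proof}
(i) If $b(t)<x<b(t)+1$, then $J(t,x;\tau)>0$ for some $\tau$. For small $h=|t-t'|$, Lemma \ref{shift} and (\ref{Jx}) give $J(t',x+Ch^\alpha;\tau')>0$. Hence $b(t')\le b(t)+Ch^\alpha$.

(ii) The running reward is H\"older continuous. So in $\{x>b(t)\}$ the function $u$ is a classical solution of
\begin{equation}\label{pde}
u_t+\tfrac12\sigma^2u_{xx}+mu_x-\bar\mu u+g(x-a(t))=0 .
\end{equation}
Apply (\ref{Jx}) and Lemma \ref{shift} to $\tau^*=\tau^*(t,x)$. As $u$ dominates the reward of every stopping time, we get
\begin{equation}\label{grad}
cE\tau^*\le u_x\le CE\tau^*,\qquad|u_t|\le CE(\tau^*)^\alpha .
\end{equation}
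By (\ref{pde}), $u_{xx}$ is then locally bounded up to the boundary, so $q:=u_x(t,b(t)+)\ge0$ exists. Lemma \ref{shift} also shows that $u$ is locally Lipschitz in $t$. Starting from $x=b(t)$ and waiting for a short time $s$ gives
\[
0=u(t,b(t))\ge e^{-\bar\mu s}Eu(t+s,X_s)-Cs\ge cq\sqrt s-Cs .
\]
Thus $q=0$. Writing $d=x-b(t)\in(0,1]$, we obtain $u_x\le Cd$, and so $E\tau^*\le Cd$. By Jensen's inequality,
\begin{equation}\label{eta}
E(\tau^*)^\alpha\le Cd^{\,\eta}
\end{equation}
holds with $\eta=\alpha$.

Let $I\subset[0,T)\setminus\cA$ be a compact interval. We claim that if (\ref{eta}) holds on $I$ with $0<\eta\le2\alpha$, then $b$ is H\"older continuous of order $(1+\eta)/2$ on $I$. Indeed, integrating (\ref{pde}) twice in $x$ gives
\[
u(t,x)=\chi(t)d^2+O(d^{2+\eta}),\qquad\chi:=-g(b-a)/\sigma^2 .
\]
On $I$ the function $\chi$ is bounded away from zero, and by (i) it is H\"older continuous of order $\alpha$. Let $t,t'\in I$, with $b(t)\ge b(t')$ and $h=|t-t'|$ small. Take $d=\sqrt h$, $x=b(t)+d$ and $d'=x-b(t')$, so that $d\le d'\le Ch^\alpha$. Lemma \ref{shift} and (\ref{eta}) give $u(t',x)\le u(t,x)+Ch(d')^\eta$. Since $h\le(d')^2$ and $h^\alpha\le(d')^\eta$, it follows that
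\[
(d')^2-d^2\le C(d')^{2+\eta}.
\]
Hence $d'\le2d$, and then $b(t)-b(t')=d'-d\le Ch^{(1+\eta)/2}$. This proves the claim.

In particular $b$ is locally H\"older continuous of order $(1+\alpha)/2>1/2$ off $\cA$. With $\Lambda$ as in (\ref{breiman}), choose $\ve>0$ such that $\Lambda(-2\ve)>\alpha$. There is $s_0>0$ with $b(t+s)\ge b(t)+ms-\ve\sigma\sqrt s$ for $t\in I$ and $s\le s_0$. For such $s$, the event $\{\tau^*>s\}$ forces $W_{s'}>-2\ve\sqrt{s'}$ whenever $(d/\ve\sigma)^2\le s'\le s$. Therefore
\[
P(\tau^*>s)\le C(d^2/s)^{\Lambda(-2\ve)}
\]
for $s\le s_0$, and hence for all $s\le T$. Integration gives (\ref{eta}) with $\eta=2\alpha$, and the claim yields (ii).

(iii) Let $t\in\cA$ and $X_0=a(t)=b(t)$. Since $u(t,X_0)=0$, dynamic programming gives
\begin{equation}\label{small}
Eu(t+s,X_s)\le CE\int_0^s|g(X_{s'}-a(t+s'))|\,ds'\le Cs^{1+\alpha}.
\end{equation}
Choose $\ve>0$ with $\Lambda(2\ve)<\frac12+\alpha$. If (iii) fails, there is $s_0\in(0,T-t)$ such that $b(t+s)<b(t)+ms+\ve\sigma\sqrt s$ for $0<s\le s_0$. Let $s$ be small and $-\ve\sigma\sqrt s\le z\le0$. On the event that $W_{s'}>2\ve\sqrt{s'}$ for all $s'\in[s,s_0]$, the path $X+z$ stays above the boundary during $[s,s_0]$. By (\ref{grad}), the Markov property and (\ref{breiman}),
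\[
Eu_x(t+s,X_s+z)\ge cs^{\Lambda(2\ve)}-CP(W_s>1)\ge cs^{\Lambda(2\ve)} .
\]
Integrating in $z$ gives $Eu(t+s,X_s)\ge cs^{1/2+\Lambda(2\ve)}$. This contradicts (\ref{small}).
\end{proof}

\section{The case of Brownian costs}\label{brownian}
For the rest of the paper we make the following

\medskip
\noindent{\bf Assumption-[B]} $a(t)=a(0)+\mu_at+\kappa B(t)$ with $\kappa>0$, where $B$ is a sample path of a two-sided standard Brownian motion independent of $\hat W$.

\medskip
\noindent This holds, for example, if the wage curve is a path of a geometric Brownian motion and the interest rate is constant. The firm knows the path, so each realization is a model with deterministic coefficients. We write $\bP$ and $\bE$ for the law of $(B,\hat W)$, and set $\la:=\sigma/\kappa$. By the Cameron-Martin theorem, different values of $\mu_a$ give equivalent laws for $a$. So we may choose $\mu_a$ freely when proving that an event has positive or full probability.

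Define
\begin{equation}\label{gamma}
p_\la(\ve):=\bP(D^1_\la(B)\le\ve),\qquad\ga(\la):=\limsup_{\ve\downarrow0}\frac{\log p_\la(\ve)}{2\log\ve},\qquad\beta:=\frac{c_*}{\sqrt8}=\sqrt{\frac{27}{32}} .
\end{equation}

\begin{proposition}\label{exponent}
The function $\sqrt\ga$ is convex, continuous and non-decreasing on $[0,\infty)$, with $\ga(0)=1/4$ and $\beta\la\le\sqrt{\ga(\la)}\le\frac12+\beta\la$. Moreover, for $\la,h>0$,
\begin{equation}\label{poly}
\bP\big(D^h_\la(B+s^{3/4})\le\ve\big)\le\ve^{2\beta^2\la^2+o(1)}\qquad\text{as }\ve\downarrow0 .
\end{equation}
\end{proposition}
\begin{proof}
Test (\ref{D}) with $\tau_\ve$. By Lemma \ref{davis}(ii), the event in (\ref{poly}) implies
\[
\int_0^hB(s)P(\tau_\ve>s)\,ds\ge(c_*\la-o(1))\,k\ve^3L .
\]
The left side is a centred Gaussian variable of variance at most $(4+o(1))k^2\ve^6L$. So the probability is at most $\exp(-(c_*^2\la^2/8-o(1))L)$, which is (\ref{poly}). The index is non-increasing in $f$, hence $\ga(\la)\ge\beta^2\la^2$.

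The event $F:=\{D^1_0(B)\le\ve\}$ says that $\int_0^s(\ve+B)\ge0$ for all $s\le1$. By scaling and (\ref{sinai}), $c\sqrt\ve\le p_0(\ve)\le C\sqrt\ve$, so $\ga(0)=1/4$. Since $p_\la$ is non-increasing in $\la$, the function $\ga$ is non-decreasing and $p_\la(0+)=0$. With $\Phi$ the standard normal distribution function, we therefore have
\begin{equation}\label{quantile}
\sqrt{\ga(\la)}=\limsup_{\ve\downarrow0}\frac{-\Phi^{-1}(p_\la(\ve))}{2\sqrt{\log(1/\ve)}} .
\end{equation}
Let $f_\ve(s)=c_*\la(\sqrt{s+\ve^2}-\ve)$. Lemma \ref{davis}(i) gives $D^1_\la(f_\ve)\le c_*\la\ve$. By subadditivity, $D^1_\la\le(1+c_*\la)\ve$ on the set $F+f_\ve$. Also $\|f_\ve'\|^2_{L^2(0,1)}\sim\frac12c_*^2\la^2\log(1/\ve)$. So (\ref{shiftineq}) and (\ref{quantile}) give $\sqrt{\ga(\la)}\le\frac12+\beta\la$.

Finally, the set $\{(\la,f):D^1_\la(f)\le\ve\}$ is convex. By Ehrhard's inequality (\ref{ehrhard}), $\Phi^{-1}(p_\la(\ve))$ is concave in $\la$, so $\sqrt\ga$ is convex by (\ref{quantile}). A finite, convex, non-decreasing function on $[0,\infty)$ is continuous.
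\end{proof}

It follows that there is a unique $\la_c$ with $\ga(\la_c)=1$, that $\ga(\la)<1$ exactly when $\la<\la_c$, and that
\begin{equation}\label{lambdac}
8/27\le\la_c^2\le32/27 .
\end{equation}
We now fix $\la>0$, write $p=p_\la$ and $\ga=\ga(\la)$, and study the zero sets of the index,
\[
\cZ^h=\cZ^h(B):=\{t\in\mathbb R:D^h_\la(B^t)=0\}.
\]
These random sets are closed and stationary, and $\cZ^h$ has the law of $h\cZ^1$ by (\ref{scaling}). Hausdorff dimension is denoted by $\dim$.

\begin{proposition}\label{zeros}
Let $h>0$ and let $I$ be a compact interval of positive length.

{\rm(i)} If $N_\delta$ is the largest size of a $\delta$-separated subset of $\cZ^h\cap I$, then
\[
\liminf_{\delta\downarrow0}\frac{\log\bE N_\delta}{\log(1/\delta)}\le1-\ga .
\]
In particular $\dim\cZ^h\le(1-\ga)^+$ a.s.

{\rm(ii)} If $0<\alpha<1-\ga$, then $\bP(\dim(\cZ^h\cap I)\ge\alpha)>0$.

{\rm(iii)} If $\ga<1/2$, then with positive probability there is $t\in\cZ^h\cap[h/2,h]$ at which $Y:=B-\la\hat W$ equals its running maximum $S(t):=\max_{[0,t]}Y$.
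\end{proposition}
\begin{proof}
By scaling we take $h=1$, and we may assume $|I|\le1$.

(i) Fix a small $\eta>0$. The index is $1$-Lipschitz in $f$. So, outside an event whose probability decays faster than any power of $\delta$, the function $t\mapsto D^1_\la(B^t)$ oscillates by at most $\delta^{1/2-\eta}$ on every subinterval of $I$ of length $\delta$. Evaluating it on a grid of mesh $\delta$ gives
\[
\bE N_\delta\le C\delta^{-1}p(\delta^{1/2-\eta})+O(\delta^n)\qquad\text{for every }n .
\]
Along some sequence $\ve\downarrow0$ we have $p(\ve)\le\ve^{2\ga-\eta}$. Letting $\eta\downarrow0$ gives the first claim, and Fatou's lemma gives the second.

(ii) Choose $\ga'\in(\ga,1-\alpha)$. Then $p(\ve)\ve^{-2\ga'}\to\infty$ as $\ve\downarrow0$. Let $\ve_n$ be a point of $[1/n,\infty)$ at which this function is at least half its supremum over $[1/n,\infty)$. Then $\ve_n\to0$ and
\begin{equation}\label{record}
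p(\ve_n/\sqrt d)\le2d^{-\ga'}p(\ve_n),\qquad0<d\le1 .
\end{equation}
Let $F_t(d):=\{D^d_\la(B^t)\le\ve_n\}$. This event contains $F_t(1)$, depends only on the increments of $B$ on $[t,t+d]$, and has probability $p(\ve_n/\sqrt d)$. Thus
\[
\bP\big(F_t(1)\cap F_{t+d}(1)\big)\le\bP(F_t(d))\,\bP(F_{t+d}(1))\le2d^{-\ga'}p(\ve_n)^2 .
\]
The random measures $\pi_n(dt)=p(\ve_n)^{-1}\ind_{F_t(1)}dt$ on $I$ therefore have mean mass $|I|$ and bounded mean energy $\bE\iint|t-t'|^{-\alpha}d\pi_n\,d\pi_n$. The energy dominates the square of the mass. By the Paley-Zygmund and Markov inequalities, with positive probability infinitely many $\pi_n$ have mass at least $|I|/2$ and energy at most $C$. A weak limit of these is a nonzero measure of finite energy. It is carried by $\cZ^1\cap I$, because $t\mapsto D^1_\la(B^t)$ is continuous. The energy method (cf.\ \cite{MP}, Chapter 4) gives (ii).

(iii) Choose $\ga'\in(\ga,1/2)$, and define $\ve_n$ and $F_t(d)$ as above. Put $Q_n=p(\ve_n)^{-1}\int_{1/2}^1\ind_{F_t(1)}dS(t)$. The increments of $B$ after a stopping time of $(B,\hat W)$ are independent of the past. So optional projection gives $\bE Q_n=\bE(S(1)-S(1/2))>0$.

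In $Q_n^2$, group the pairs $t<t'$ according to the number $d=2^{-j}$, $j\ge1$, for which $d<t'-t\le2d$. Replace $F_t(1)$ by $F_t(d)$ and project at time $t'$. This gives
\[
\bE Q_n^2\le\frac2{p(\ve_n)}\sum_d\bE\int_{1/2}^1\ind_{F_t(d)}\big(S(t+2d)-S(t+d)\big)\,dS(t).
\]
The increment of $S$ is at most $\max_{[0,d]}Y^{t+d}$. This variable is independent of the past up to time $t+d$ and has mean $C\sqrt d$. Projecting at time $t$ and using (\ref{record}), we get $\bE Q_n^2\le C\sum_dd^{1/2-\ga'}\le C$. Hence the compact sets
\[
\{t\in[1/2,1]:Y(t)=S(t),\ D^1_\la(B^t)\le\ve_n\}
\]
are nonempty with probability at least $c$. They shrink with $\ve_n$, so the same is true of their intersection.
\end{proof}

We next go from the firm's problem to the index. The linearization error in Lemma \ref{compare}(i) is of order $s\log(1/s)$. It is anchored at the contact time, so no fixed linear drift absorbs it. We use instead a drift that is adapted in reversed time and blows up on the contact set.

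\begin{lemma}\label{transfer}
There are countably many processes $\tilde B$ on $[0,T]$ with the following properties. The law of the increments of each $\tilde B$ is absolutely continuous with respect to Wiener measure. Almost surely, every $t\in\cA$ belongs to $\cZ^{h'}(\tilde B)$ for one of these processes and some rational $h'\in(0,T-t]$. Moreover $\bP(t\in\cA)=0$ for each fixed $t$.
\end{lemma}
\begin{proof}
For rational $h\in(0,1]$ set
\[
\Delta_h(t):=D^h_\la(B^t+s^{3/4}),\qquad\xi_h(t):=\log^2(\Delta_h(t)\wedge1),\qquad\tilde B_h(t):=B(t)-\int_t^T\xi_h(s)\,ds .
\]
By (\ref{poly}) and stationarity, $\bE\int_0^T\xi_h^2\,dt<\infty$. The variable $\xi_h(t)$ depends only on the increments of $B$ after time $t$. Absolute continuity therefore follows from the last fact in Appendix \ref{tools}, applied in reversed time.

Let $t\in\cA$. By Lemma \ref{compare}(i) with $f=a^t$ and L\'evy's modulus of continuity, there is a path-dependent $K$ such that
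\begin{equation}\label{slog}
D^h_\la\big(B^t+Ks\log(e/s)\big)=0\qquad\text{for }h\le1\wedge(T-t).
\end{equation}
So $\Delta_h(t)=0$ for all small $h$. For fixed $t$ this has probability zero by (\ref{poly}). Fix such an $h$. The Lipschitz property of the index gives $\Delta_h(t+s)\le s^{1/3}$ for small $s$. Hence, for $s$ in some interval $(0,h']$,
\[
\tilde B_h^t(s)-B^t(s)\ge\tfrac19\,s\log^2s\ge Ks\log(e/s).
\]
By (\ref{slog}), $t\in\cZ^{h'}(\tilde B_h)$.
\end{proof}

\section{Regeneration at contact times and the critical case}\label{regen}
Proposition \ref{zeros} leaves the case $\ga=1$ undecided. We now show that one contact time produces others just before it. We first select the scales at which $B$ is well behaved. Put
\[
\omega_n(t):=1+2^n\max_{|s|\le4^{-n}}|B(t+s)-B(t)| ,
\]
and call $n$ {\em good for $t$} if $\sum_{j=0}^n4^{j-n}\omega_j(t)\le M_0$.

\begin{lemma}\label{good}
There is an absolute constant $M_0$ with the following property. Almost surely, for every bounded interval and all large $N$, each $t$ in the interval has at least $N/4$ good integers in $(N/2,N]$.
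\end{lemma}
\begin{proof}
The sum $\Sigma_N(t)=\sum_{n=0}^N\omega_n(t)$ has mean at most $CN$. Adding a function $f$ to $B$ changes it by at most
\[
\sum_{n=0}^N2^n\int_{|s|\le4^{-n}}|f'(t+s)|\,ds\le2\int_{-1}^1\frac{|f'(t+s)|}{(|s|\vee4^{-N})^{1/2}}\,ds\le C\sqrt N\,\|f'\|_{L^2}.
\]
By Gaussian concentration, $\bP(\Sigma_N(t)>(M'-1)N)\le16^{-N}$ for an absolute constant $M'$. Apply the Borel-Cantelli lemma on grids of mesh $8^{-N}$. For large $N$, moving $t$ by at most $8^{-N}$ changes $\Sigma_N(t)$ by at most $2^{N+2}8^{-N/3}=4$. So eventually $\Sigma_N\le M'N$ on the whole interval. The sums that define goodness then add up, over $n\le N$, to at most $\frac43M'N$. With $M_0=6M'$, at most $2N/9$ of them exceed $M_0$.
\end{proof}

We treat two stopping problems together. {\em Problem} (P) is the firm's problem with $\mu_a=m$, in the units
\[
V(t,x):=\frac{u(t,\,a(0)+mt+\kappa x)}{\bar\mu\theta\kappa}.
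\]
Its state is $x+\la W_s$. Its running reward is $\hat g(x+\la W_s-B(t+s))$, discounted at rate $\bar\mu$, where $\hat g(z)=(1-e^{-\theta\kappa z})/(\theta\kappa)\le z$. {\em Problem} (L) is set on $[-1,0]$, has $\hat g(z)=z$ and no discounting, and its value is
\[
V(t,x):=\sup_{\tau\le-t}E\Big\{\int_0^\tau\big(x+\la W_s-B(t+s)\big)ds+\Psi(x+\la W_\tau)\ind_{\{\tau=-t\}}\Big\},\quad\Psi(x):=M(1+(x^+)^5).
\]
The constant $M$ is fixed in the next Lemma.

In both problems $V$ is continuous, non-negative, non-decreasing in $x$ and $O(1+(x^+)^5)$. Also $V(t,\cdot)$ depends only on $B$ from time $t$ on. A time $t$ before the terminal time is a {\em contact time} if $V(t,B(t))=0$. The contact set of (P) is $\cA$. That of (L) is a compact subset of $[-1,0)$, which we denote by $\cY=\cY(B)$. We call $n$ {\em admissible at $t$} if
\begin{equation}\label{admissible}
V(t,B(t)+x)\le8^{-n}\Psi(2^nx)\qquad\text{for all }x\in\mathbb R .
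\end{equation}

\begin{lemma}\label{growth}
There is $M$, depending only on $\la$ and locally bounded in $\la>0$, such that the following holds in both problems. For every compact set of times before the terminal time there is a path-dependent $n_1$ such that, at each contact time in that set, every good $n\ge n_1$ is admissible.
\end{lemma}
\begin{proof}
In this proof $C$ depends only on $\la$. Thresholds for $n$ may depend on the path and on all the data, including the terminal reward. Let $t$ be a contact time and $\rho=2^{-n}$. Let $\Pi(x)$ be $EV(t+\rho^2,B(t)+x+\la W_{\rho^2})$, multiplied by $e^{-\bar\mu\rho^2}$ in Problem (P).

We have $V\ge0$ and $|\hat g(z)|\le|z|e^{\theta\kappa|z|}$. So for $n$ greater than some $n_0$ and $0\le x\le2\rho$, dynamic programming gives
\[
|V(t,B(t)+x)-\Pi(x)|\le E\int_0^{\rho^2}|\hat g(x+\la W_s-B^t(s))|\,ds\le C\rho^3\omega_n(t).
\]
In particular $\Pi(0)\le C\rho^3\omega_n(t)$, because $t$ is a contact time. The density $\phi$ of $\la W_{\rho^2}$ satisfies $\phi(z-\rho)^2=e^{1/\la^2}\phi(z)\phi(z-2\rho)$. By the Cauchy-Schwarz inequality,
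\[
\Pi(\rho)\le\big(e^{1/\la^2}\Pi(0)\Pi(2\rho)\big)^{1/2}\le8e^{1/\la^2}\Pi(0)+\tfrac1{32}\Pi(2\rho).
\]
Thus $v_n:=V(t,B(t)+2^{-n})$ satisfies
\[
v_n\le C\,8^{-n}\omega_n(t)+\tfrac1{32}v_{n-1},\qquad n>n_0 .
\]
If $n$ is good and large, iteration gives, for $n_0\le i\le n$,
\[
32^iv_i\le32^{n_0}v_{n_0}+C\sum_{j\le n}4^j\omega_j(t)\le2CM_04^n .
\]
Since $V$ is monotone in $x$, it follows that $V(t,B(t)+x)\le64CM_0(8^{-n}+4^n(x^+)^5)$ for $x\le2^{-n_0}$. For $x\ge2^{-n_0}$ and large $n$, the growth bound on $V$ gives $V(t,B(t)+x)\le4^nx^5$. So $M=1+64CM_0$ will do.
\end{proof}

Let $B_{t,n}(s):=2^n(B(t+4^{-n}s)-B(t))$ for $s\in[-1,0]$. Suppose that $n$ is admissible at $t$ and that $t-4^{-n}$ lies in the time interval of the problem. Apply dynamic programming up to time $t$, use (\ref{admissible}) and $\hat g(z)\le z$, and regard discounting as random stopping. After Brownian scaling, the value is then dominated by that of Problem (L) for the path $B_{t,n}$. Hence
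\begin{equation}\label{copy}
t+4^{-n}\cY(B_{t,n})\ \text{ consists of contact times.}
\end{equation}

Let $\cG_t$ be the augmented filtration generated by $\{B(s):s\ge t\}$, which grows as $t$ decreases. In Problem (L) the time reversal of $B$ is a Brownian motion for this filtration. In Problem (P) we work on $[t_0,T]$ with $t_0>0$. There the law of $B$ is equivalent to a law under which $B(T)$ is Gaussian and independent of the Brownian increments. We use the latter law, under which the same property holds.

\begin{lemma}\label{copies}
In either problem let $\varsigma$ be a stopping time for $(\cG_t)$ which, whenever it is defined, is a contact time in the interior of the time interval. Suppose that $\cY$ has some measurable property with positive probability. Then, a.s.\ on the event that $\varsigma$ is defined, $\cY(B_{\varsigma,n})$ has that property for infinitely many $n$ admissible at $\varsigma$.
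\end{lemma}
\begin{proof}
The set of admissible $n$ is $\cG_\varsigma$-measurable, and it is infinite by Lemmas \ref{good} and \ref{growth}. Condition on $\cG_\varsigma$. By the strong Markov property, each $B_{\varsigma,n}$ is a rescaling of the same new Brownian motion. By Fatou's lemma, the property holds for infinitely many admissible $n$ with positive conditional probability. That event belongs to the germ $\sigma$-field of the new Brownian motion, so Blumenthal's zero-one law applies.
\end{proof}

\begin{lemma}\label{ZtoY}
Let $I_0=[-\frac12,-\frac14]$. If $\cZ^1\cap I_0$ is nonempty with positive probability, so is $\cY\cap I_0$. The same holds with ``has dimension at least $\alpha$'' in place of ``is nonempty''.
\end{lemma}
\begin{proof}
Let $t\in\cZ^1(B)\cap I_0$, and consider Problem (L) for the path $B+Ks$, with $K>0$. The starting point is $B(t)+Kt\le B(t)$. The reward of $\tau\le-t$ is therefore at most
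\[
-\tfrac12KE\tau^2+E\big\{\Psi(B(t)+\la W_\tau)\ind_{\{\tau=-t\}}\big\}\le\big(C-\tfrac12K\big)E\tau^2 .
\]
Here we used $P(\tau=-t)\le16E\tau^2$ and the BDG bound $E|W_\tau|^5\le CE\tau^2$. The constant $C$ depends on $\max_{I_0}B$ but not on $K$. So $\cZ^1(B)\cap I_0\subset\cY(B+Ks)$ for all large $K$. For some deterministic $K$, this inclusion and the event in the hypothesis hold together with positive probability. The Cameron-Martin theorem concludes the proof.
\end{proof}

We can now settle the critical case.

\begin{proposition}\label{critical}
If $\ga(\la)\ge1$, then $\cZ^h=\emptyset$ a.s.\ for every $h>0$.
\end{proposition}
\begin{proof}
Suppose that $\cZ^h$ is nonempty with positive probability. We show that $\ga<1$. By scaling, stationarity and Lemma \ref{ZtoY}, $q:=\bP(\cY\cap I_0\ne\emptyset)>0$.

We define stopping times for $(\cG_t)$ in Problem (L). Let $\varsigma_1=\max(\cY\cap I_0)$ if that set is nonempty. Suppose that $\varsigma_i$ is defined. By Lemma \ref{copies} and (\ref{copy}), contact times a.s.\ accumulate at $\varsigma_i$ from the left. So there is a least $n_i$, admissible at $\varsigma_i$, such that $h_i:=4^{-n_i}\le2^{-i-2}$ and
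\[
\bP\big(\cY\cap[\varsigma_i-2^{-i-2},\,\varsigma_i-h_i]\ne\emptyset\ \big|\ \cG_{\varsigma_i}\big)\ge1-2^{-i-1}.
\]
This $n_i$ is $\cG_{\varsigma_i}$-measurable. Let $\varsigma_{i+1}$ be the largest point of the intersection above, if it has one. All these times lie in $[-\frac34,-\frac14]$, and each is defined with probability at least $q/2$. By monotone convergence there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{offspring}
\sum_{i\ge1}\bP(\varsigma_i\text{ is defined and }h_i\ge4\delta_0)\ge2 .
\end{equation}

Let $\cY_0=\cY\cap[-1,-\frac14]$, and let $\cN(\delta)$ be the mean of the largest size of a $\delta$-separated subset of $\cY_0$. By (\ref{copy}), the part of $\cY_0$ in the window $[\varsigma_i-h_i,\,\varsigma_i-h_i/4]$ contains $\varsigma_i+h_i\cY_0(B_{\varsigma_i,n_i})$. Given $\cG_{\varsigma_i}$, the set $\cY_0(B_{\varsigma_i,n_i})$ has the law of $\cY_0$. Windows with $h_i\ge4\delta_0$ are at distance at least $\delta_0$ from one another. So (\ref{offspring}) yields
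\[
\cN(\delta_0\delta)\ge2\,\cN(\delta),\qquad0<\delta\le1 .
\]
Since $\cN(1)\ge q$ and $\cN$ is monotone,
\[
\liminf_{\delta\downarrow0}\frac{\log\cN(\delta)}{\log(1/\delta)}\ge\frac{\log2}{\log(1/\delta_0)}>0 .
\]
On the other hand $\cY_0\subset\cZ^{1/4}$, because $\Psi\ge0$. By Proposition \ref{zeros}(i), $1-\ga>0$.
\end{proof}

\section{A phase transition for the optimal investment boundary}\label{phase}
Recall that $\ga$ and $\la_c$ are defined through (\ref{gamma}), so they depend on no parameter of the model. They satisfy Proposition \ref{exponent} and (\ref{lambdac}). Our main result is the following.

\begin{theorem}\label{main}
Let Assumptions-{\rm[C]}, {\rm[R]}, {\rm[G]} and {\rm[B]} hold, and let $\la=\sigma/\kappa$.

{\rm(i)} If $\la\ge\la_c$, then a.s.\ $\hat y(t)<\bar y(t)$ for every $t\in[0,T)$, and $\hat y$ is locally H\"older continuous on $[0,T)$ of every order less than $1$.

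{\rm(ii)} If $\la<\la_c$, then $\bP(\cA\ne\emptyset)>0$. With the other data fixed, $\bP(\cA=\emptyset)$ decays at least exponentially as $T\to\infty$. Almost surely on $\{\cA\ne\emptyset\}$,
\[
\dim\cA=1-\ga(\la).
\]
Almost surely, $\hat y$ is locally H\"older continuous of every order less than $1/2$ on $[0,T)$ and of every order less than $1$ off $\cA$. At no point of $\cA$ is it H\"older continuous of an order greater than $1/2$.
\end{theorem}
\begin{proof}
Almost every path satisfies Assumption-[H] for every $\alpha<1/2$. So all the claims on regularity follow from Theorem \ref{regularity}, once those on $\cA$ are proved. If $\la\ge\la_c$, then $\cA=\emptyset$ a.s.\ by Proposition \ref{critical} and Lemma \ref{transfer}.

Let $\la<\la_c$ and $h=\min(1,T/2)$. Consider the event that $D^h_\sigma(a^t-K_hs)=0$ for some $t\in[0,h]$. If $\mu_a=K_h$ it is the event $\{\cZ^h\cap[0,h]\ne\emptyset\}$, which has positive probability by Proposition \ref{zeros}(ii). So it has a positive probability $q$ for any given $\mu_a$. It depends only on the increments of $B$ on $[0,2h]$, and it implies $\cA\ne\emptyset$ by Lemma \ref{compare}(ii). Independent translates of the event give $\bP(\cA=\emptyset)\le(1-q)^{\lfloor T/2h\rfloor}$. For $T\ge2$, neither $h$ nor $q$ depends on $T$.

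Proposition \ref{zeros}(i) and Lemma \ref{transfer} give $\dim\cA\le1-\ga$. For the converse take $\mu_a=m$ and $0<\alpha<1-\ga$. By Proposition \ref{zeros}(ii) and Lemma \ref{ZtoY}, $\bP(\dim\cY\ge\alpha)>0$. Fix rationals $0<t_0<T_1<T$, and let $\varsigma=\max(\cA\cap(t_0,T_1])$ if that set is nonempty. By Lemma \ref{copies} and (\ref{copy}), $\dim\cA\ge\alpha$ a.s.\ on the event that $\varsigma$ is defined. Since $0\notin\cA$ a.s., these countably many events cover $\{\cA\ne\emptyset\}$ up to a null set. Now let $\alpha\uparrow1-\ga$.
\end{proof}

Contact means that the firm would invest at the myopic level if its capacity were there. Whether it does so depends on the capacity shocks. Let $\cI:=\cA\cap\operatorname{supp}(d\hat\nu)$ be the set of contact times that are also investment times. The next result concerns this set, not the amount invested on it.

\begin{theorem}\label{invest}
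Let the assumptions of Theorem \ref{main} hold, and let $y>0$.

{\rm(i)} If $\ga(\la)<1/2$, in particular if $\la\le1/5$, then $\bP(\cI\ne\emptyset)>0$.

{\rm(ii)} There is a universal $\la_1<\la_c$ such that $\cI=\emptyset$ a.s.\ whenever $\la>\la_1$.
\end{theorem}
\begin{proof}
(i) Note that $(\frac12+\beta/5)^2<\frac12$. Let $h=T/2$, and let $t$ be the time given, with positive probability, by Proposition \ref{zeros}(iii). Choose $\mu_a$ large. Then $t\in\cA$ by Lemma \ref{compare}(ii). Moreover the function
\[
a(s)-\log C^o(s)=a(0)+\big(\mu_a+\mu_C+\tfrac12\sigma^2\big)s+\kappa Y(s)
\]
is strictly larger at $t$ than at any earlier time. It is also larger than $\log y$ there, since $t\ge T/4$ and $Y(t)\ge0$. As $b\le a$ and $b(t)=a(t)$, the same holds for $b-\log C^o$. By (\ref{nu}), $t\in\operatorname{supp}(d\hat\nu)$.

(ii) By Theorem \ref{main}(i) it suffices to consider $\la\in[\la_c/2,\la_c)$. The constants $M$, $M_1$, $M_2$, $c$ and $C$ below are then universal. Take $\mu_a=m$, and fix a typical path $B$ and an interval $[t_0,T_1]\subset(0,T)$.

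Let $t_1\in\cA\cap[t_0,T_1]$, let $n$ be large and good for $t_1$, and put $\rho=2^{-n}$. Then $\omega_n(t_1)\le M_0$, and $n$ is admissible. Arguing as for (\ref{copy}), we bound $V(t_1-\rho^2,B(t_1)-M_1\rho)$ by the supremum over $\tau\le\rho^2$ of
\[
E\Big\{\int_0^\tau\big((M_0-M_1)\rho+\la W_s\big)ds+\rho^3\Psi(\la W_\tau/\rho)\ind_{\{\tau=\rho^2\}}\Big\}\le(M_0-M_1+C)\,\rho\,E\tau .
\]
The inequality follows from Lemma \ref{davis}(i) and the Markov and BDG inequalities. With $M_1=M_0+C$ the value is zero, which means that
\begin{equation}\label{left}
b(t_1-\rho^2)\ge a(t_1)-m\rho^2-\kappa M_1\rho .
\end{equation}

Let $N$ be large, and let $\cG$ be the set of integers in $(N/2,N]$ that are good for $t_1$, so that $|\cG|\ge N/4$. Let $\Omega_\delta$ be the event that $|\hat W(s)-\hat W(s')|\le|s-s'|^{2/5}$ whenever $s,s'\in[0,T]$ and $|s-s'|\le\delta$. Suppose that $\Omega_\delta$ occurs and that some $t\in\cI$ has $|t-t_1|\le8^{-N}$. By (\ref{nu}) and the continuity of $b$, the function $b-\log C^o$ equals its running maximum at $t$. We compare its value at $t$ with its value at $t_1-4^{-n}$, using $b(t)=a(t)$ and (\ref{left}). Since $8^{-2N/5}=o(2^{-N})$, for large $N$ we obtain
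\[
\zeta_n:=2^n\big(\hat W(t_1)-\hat W(t_1-4^{-n})\big)\le M_1/\la+1\le M_2\qquad\text{for all }n\in\cG .
\]

Given $B$, the $\zeta_n$ are centred Gaussian variables with covariance $2^{-|n-n'|}$, a matrix of norm at most $3$. So $\sum_{n\in\cG}(\zeta_n-M_2)^+$ is a $\sqrt{3|\cG|}$-Lipschitz function of independent standard normal variables, and its mean is $c|\cG|$. By Gaussian concentration it vanishes with probability at most $8^{-cN}$. Hence every sufficiently short interval $I\subset[t_0,T_1]$ satisfies
\[
\bP(\cI\cap I\ne\emptyset,\ \Omega_\delta\mid B)\le(8|I|)^c .
\]
Since $\ga$ is continuous, there is $\la_1\in[\la_c/2,\la_c)$ such that $1-\ga(\la)<c$ for $\la>\la_1$. For such $\la$, the set $\cA\cap[t_0,T_1]$ has covers with $\sum|I|^c$ arbitrarily small. Thus $\cI\cap[t_0,T_1]=\emptyset$ a.s.\ on $\Omega_\delta$. Finally let $\delta\downarrow0$, $t_0\downarrow0$ and $T_1\uparrow T$, and recall that $0\notin\cA$ a.s.
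\end{proof}

The transition does not require knowledge of the whole cost curve. Suppose that costs are announced with a notice $\delta>0$, so that at time $t$ the firm knows $a$ only up to time $t+\delta$. In (\ref{J}) the curve is then continued beyond $t+\delta$ by a Brownian motion $B'$ independent of $W$. The expectation is taken over $(W,B')$, and $\tau$ is a stopping time of this pair. The boundary $\hat y$ and the set $\cA$ are defined as before, and $\hat y$ is now an adapted process.

\begin{corollary}\label{notice}
In the model of Theorem \ref{main} with any notice $\delta>0$, one has $\bP(\cA\ne\emptyset)>0$ if and only if $\la<\la_c$.
\end{corollary}
\begin{proof}
Lemma \ref{compare} remains true for $h\le\delta$. For part (i), use only stopping times of $W$. For part (ii), condition on $B'$, and note that the reward collected from time $h$ on was bounded pathwise. The proofs of Lemma \ref{transfer} and of $\bP(\cA\ne\emptyset)>0$ in Theorem \ref{main} use the model only through Lemma \ref{compare}, and in both $h$ may be taken as small as we like.
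\end{proof}

With no notice at all, $X_s-a(t+s)$ is a Brownian motion with drift that the firm cannot foresee. The proof of Theorem \ref{sharp} then gives $\cA=\emptyset$ for every $\la$. So it is anticipation, however brief, that creates the transition.

To sum up, under Assumptions-[C], [R], [G] and [B] each of the following three regimes occurs.
\begin{enumerate}
\item For $\la\ge\la_c$ the option value of waiting is positive at all times before $T$, and the boundary is almost Lipschitz.
\item For $\la_1<\la<\la_c$ the option value can vanish on a fractal set of times, where the boundary is rough, but the firm never invests at those times.
\item For $\la\le1/5$ the firm can invest at exactly the user cost of capital, as it does in Arrow's deterministic theory.
\end{enumerate}
We have not shown that the last two regimes are separated by a single threshold.

\appendix
\section{Review of the tools on Brownian motion}\label{tools}
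{\em Square root boundaries} (cf.\ \cite{Br}, \cite{GP}). The process $e^{-s/2}W_{e^s}$ is a stationary Ornstein-Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$. On $(z_0,\infty)$, with a Dirichlet condition at $z_0$, this operator is self-adjoint for the standard Gaussian measure and has discrete spectrum. Let $-\Lambda(z_0)$ be its top eigenvalue and $e_{z_0}>0$ the normalized ground state. The function $\Lambda$ is continuous. The Hermite polynomials $z$ and $z^3-3z$ show that $\Lambda(0)=1/2$ and $\Lambda(\sqrt3)=3/2$. For square integrable $\phi$ the spectral expansion gives, as $s\to\infty$,
\begin{equation}\label{breiman}
s^{\Lambda(z_0)}E\big\{\phi(W_s/\sqrt s);\ W_{s'}>z_0\sqrt{s'}\text{ for }1\le s'\le s\big\}\longrightarrow\langle1,e_{z_0}\rangle\langle e_{z_0},\phi\rangle .
\end{equation}

\noindent{\em Integrated Brownian motion} (cf.\ \cite{Go}, \cite{Si}). For $L\ge1$,
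\begin{equation}\label{sinai}
cL^{-1/4}\le\bP\Big(\int_0^s(1+B(s'))\,ds'\ge0\text{ for all }s\le L\Big)\le CL^{-1/4}.
\end{equation}

\noindent{\em Gaussian inequalities.} Let $F,F'$ be closed convex subsets of Wiener space of positive measure, and let $0<\vartheta<1$. Ehrhard's inequality (\cite{Eh}; see \cite{Bo}, Chapter 4) states that
\begin{equation}\label{ehrhard}
\Phi^{-1}\big(\bP(\vartheta F+(1-\vartheta)F')\big)\ge\vartheta\,\Phi^{-1}(\bP(F))+(1-\vartheta)\,\Phi^{-1}(\bP(F')).
\end{equation}
For $f$ in the Cameron-Martin space, the shift inequality (cf.\ \cite{KL}) states that
\begin{equation}\label{shiftineq}
\Phi^{-1}(\bP(F+f))\ge\Phi^{-1}(\bP(F))-\|f'\|_{L^2}.
\end{equation}
Gaussian concentration (cf.\ \cite{Bo}) states that a functional which is $K$-Lipschitz in the Cameron-Martin norm exceeds its mean by $z>0$ or more with probability at most $e^{-z^2/2K^2}$. The same bound holds for deviations below the mean.

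\medskip
\noindent{\em Adapted drifts} (cf.\ \cite{LS}, Theorem 7.4). Let $B$ be a Brownian motion for some filtration, and let $\xi$ be progressively measurable with $\int_0^T\xi^2dt<\infty$ a.s. Then the law of $B+\int_0^\cdot\xi\,dt$ on $[0,T]$ is absolutely continuous with respect to Wiener measure.

\end{document}
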